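\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{An Exact Solution to the Inverse Ising Problem for\\ Zero-Field Ferromagnets on an Unknown Planar Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bethe and tree-reweighted inverse formulae return the interactions of an Ising model without iterative optimization, but on graphs with loops they are approximations.
We solve the inverse problem exactly for every attractive, zero-field Ising model on a planar graph.
The input is the exact matrix of pair correlations.
The graph is not given, and its degrees and interaction strengths are unrestricted.
The graph and all interactions are obtained by polynomially many arithmetic operations, comparisons, and extractions of roots of polynomials of bounded degree.
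The solution rests on a reweighted correlation inequality that is an equality precisely on the vertices of a face.
Hence the faces of a 3-connected graph appear as supporting hyperplanes of a point set read from at most six columns of the correlation matrix.
Turning such a hyperplane about an edge gives the next face, and it gives the interaction on the edge as a root of a polynomial of degree at most three.
The process starts from a fixed-size system of equations at one vertex, which we prove always has finitely many solutions.
\end{abstract}

\section{Introduction}

In the inverse Ising problem, one observes the correlations of binary variables and asks for the network of interactions that produced them \cite{NZB}.
Maximizing the likelihood answers the question in principle, but it requires repeated inference in a graphical model.
Much work has therefore gone into formulae that express the interactions directly through the correlations.

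On a tree the problem has a complete solution.
The method of Chow and Liu \cite{CL} finds the tree from the pair correlations, and each interaction is then explicit.
For graphs with loops, non-iterative formulae come from the Bethe approximation \cite{RT,NB} and from the tree-reweighted (TRW) approximation, the latter being due to Sano \cite{Sano}.
In zero field, Sano's relation between the interactions $J$ and the correlation matrix $C$ reads
\begin{equation}
 -2(C^{-1})_{ij}=\rho_{ij}\sinh(2J_{ij}/\rho_{ij}),
 \label{e:trw}
\end{equation}
where the weights $\rho_{ij}$ correct for loops and $\rho_{ij}=1$ gives the Bethe formula.
Sano found the correction most useful for strong attractive interactions, and asked how the weights should be chosen.

This leads to a more basic question: can any finite computation of this kind be exact on graphs with many loops?
Planar graphs are the natural candidates, because their zero-field direct problem is solved by Pfaffians \cite{Fisher}.
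For the inverse problem, however, the available method fits a given planar graph by Newton iteration and selects the graph by a greedy heuristic that is known to fail on some models \cite{JOCN}.

In this study, we give an exact solution, including the selection of the graph, for all attractive zero-field planar models.
We reweight the Bethe coefficient $\sinh 2J_{ij}$ once for each face of the graph.
The weights of a face yield a linear inequality between pair correlations, and the inequality is tight exactly on the vertices of that face.
Passing from a face to its neighbor changes the weights through a single parameter, which is the interaction on the edge between them.
We can therefore find each interaction as the first parameter value at which the inequality becomes tight again.
Every edge is treated once, and no estimate is refined.

Section~\ref{s:model} defines the problem and states the result.
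Section~\ref{s:ineq} proves the inequality, and Section~\ref{s:inv} derives the solution from it.
Earlier work is discussed in Section~\ref{s:rel}.
Section~\ref{s:ex} gives an example, and Section~\ref{s:con} lists open questions.

\section{Ising Model and Inverse Problem}\label{s:model}

Let $G=(V,E)$ be a graph with $n$ vertices carrying spins $s_i=\pm1$.
The zero-field Ising model and its correlation matrix are
\[
 \Pr(\mathbf s)=\frac1Z\exp\Big(\sum_{\av{ij}\in E}J_{ij}s_is_j\Big),
 \qquad C_{ij}=\av{s_is_j}.
\]
We call the model a \emph{planar ferromagnet} if $G$ is planar and $J_e>0$ for all $e\in E$.
We put $J_{ij}=0$ for non-adjacent pairs.

The function $\ln Z$ is strictly convex in $(J_{ij})_{i<j}$, and its gradient is $(C_{ij})_{i<j}$.
Thus $C$ determines $J$, and with it $G$.
The inverse problem is to compute them.

We work with exact real numbers.
An \emph{operation} is an addition, subtraction, multiplication, division or comparison, or the extraction of the real roots of a polynomial in one variable whose degree is bounded by an absolute constant.

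\begin{theorem}\label{t:main}
There is a deterministic procedure that takes a real symmetric $n\times n$ matrix $C$ and performs a number of operations polynomial in $n$.
It decides whether $C$ is the correlation matrix of a planar ferromagnet.
If so, it returns the graph $G$ and all the numbers $e^{2J_{ij}}$ exactly.
\end{theorem}

The bound on the number of operations does not depend on $J$, and there are no exceptional values of $J$.

Nonnegative fields on the vertices of one face are also covered.
Place an extra spin $s_0$ in that face and regard the fields as its interactions.
The result is a planar ferromagnet, whose additional correlations $C_{0i}$ are the magnetizations of the original model.

\section{Face-reweighted Inequality}\label{s:ineq}

In this section, $G$ is a connected graph drawn in the plane, parallel edges are allowed, and $J_e\ge0$.
We write $s_A=\prod_{i\in A}s_i$, so that $s_e=s_is_j$ for an edge $e=\av{ij}$.

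\subsection{Disorder variables and weights}

For $\gamma\subseteq E$, the disorder variable \cite{KC} is
\[
 \mu_\gamma=\prod_{e\in\gamma}e^{-2J_es_e}
 =\prod_{e\in\gamma}(\cosh 2J_e-s_e\sinh 2J_e).
\]
Inserting it reverses the signs of the interactions on $\gamma$.
If $\delta U$ is the set of edges leaving $U\subseteq V$, then flipping the spins in $U$ gives
\begin{equation}
 \av{s_A\mu_{\gamma\sd\delta U}}=(-1)^{|A\cap U|}\av{s_A\mu_\gamma}.
 \label{e:flip}
\end{equation}

We say that $\gamma$ \emph{joins} the faces $f$ and $h$ if it is the set of edges crossed an odd number of times by some walk from $f$ to $h$ in the dual graph.
Two such sets differ by some $\delta U$.
Hence
\[
 B(f,h)=\av{\mu_\gamma}>0
\]
is well defined and symmetric, and $B(f,f)=1$.

Fix a vertex $v$ with edges $e_1,\dots,e_d$ in counterclockwise order, and call their other ends $1,\dots,d$.
Let $g_k$ be the face in the corner between $e_k$ and $e_{k+1}$, with indices modulo $d$.
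The \emph{weights of a face $f$} at $v$ are
\begin{equation}
 w^f_k=\frac{\sinh 2J_{e_k}}{B(f,g_{k-1})\,B(f,g_k)}.
 \label{e:w}
\end{equation}
The face $f$ need not contain $v$.
A tree has only one face, and its weights are the Bethe coefficients in (\ref{e:trw}).

\subsection{Currents and a quadratic identity}

We use the random current expansion \cite{GHS,Aiz}.
A \emph{current} $M$ is a multigraph with $M_e\ge0$ distinguishable copies of each edge $e$.
Let $\partial M$ be its set of vertices of odd degree, and let $\chi_\gamma(M)=(-1)^{\sum_{e\in\gamma}M_e}$.
Expanding the exponentials and summing over the spins gives
\begin{equation}
 \av{s_A\mu_\gamma}\av{s_{A'}\mu_{\gamma'}}
 =\sum_{M:\,\partial M=A\sd A'}W(M)
  \sum_{N\subseteq M:\,\partial N=A}\chi_\gamma(N)\,\chi_{\gamma'}(M\setminus N),
 \label{e:cur}
\end{equation}
where $W(M)=4^nZ^{-2}\prod_eJ_e^{M_e}/M_e!\ge0$.

The subgraphs $N\subseteq M$ with $\partial N=\emptyset$ are called even.
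They form a group under $\sd$, of some order $z(M)$, and $\chi_\gamma$ is a character of this group.
Write $x\sim y$ if $x$ and $y$ are equal or connected in $M$.
The number of $N\subseteq M$ with $\partial N=\{x\}\sd\{y\}$ is $z(M)\mathbf 1[x\sim y]$.
If $\gamma$ joins $f$ and $h$ and $Q$ is a simple cycle, then $\chi_\gamma(Q)=1$ exactly when $f$ and $h$ lie on the same side of $Q$.

The next lemma is a form of Perk's quadratic identity \cite{Perk}.
We include a proof to fix the signs.

\begin{lemma}\label{l:perk}
Let $e=\av{ij}$ and $e'=\av{pq}$ be distinct edges.
Let $f$ be the face to the left of $i\to j$, and $h$ the face to the left of $p\to q$.
If $\gamma$ joins $f$ and $h$ and contains neither edge, then
\begin{equation}
 \av{s_es_{e'}\mu_\gamma}\av{\mu_\gamma}-\av{s_e\mu_\gamma}\av{s_{e'}\mu_\gamma}
 =C_{iq}C_{jp}-C_{ip}C_{jq}.
 \label{e:perk}
\end{equation}
If $J>0$ and $f$ is bounded by a cycle, then $C_{ix}/C_{jx}$ strictly increases as $x$ runs along this cycle from $j$ to $i$, avoiding $e$.
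\end{lemma}

\begin{proof}
By (\ref{e:cur}), a current $M$ contributes $W(M)z(M)$ times
\[
 \chi_\gamma(M)\,\mathbf 1[i\not\sim j]
 \qquad\text{and}\qquad
 \mathbf 1[i\sim q]-\mathbf 1[i\sim p]
\]
to the left and right sides, respectively.
Each component of $M$ contains an even number of $i,j,p,q$, counted with multiplicity.
If $i\sim j$, then $p\sim q$ and both expressions vanish.

Otherwise, two different components contain paths, possibly of length zero, that match $\{i,j\}$ with $\{p,q\}$.
These paths form a simple cycle $Q$ with $e$ and $e'$.
Any cycle of $M$ misses one of the paths, which touches both $f$ and $h$, so it does not separate these faces.
Therefore $\chi_\gamma(M)=\chi_\gamma(Q)$.
If $i\sim q$, then $Q$ passes through $i,j,p,q$ in this order with both faces on its left, and both expressions equal $1$.
If $i\sim p$, the faces are on opposite sides of $Q$, and both equal $-1$.

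For the last claim, take $h=f$ and $\gamma=\emptyset$.
All contributions are then nonnegative.
The boundary of $f$ with $e$ and $e'$ removed contributes a positive amount, so $C_{iq}/C_{jq}>C_{ip}/C_{jp}$.
\end{proof}

\subsection{The inequality}

Divide the edges at $v$ into three nonempty sets $I_1,I_2,I_3$ of consecutive edges.
Let $h_r$ be the face in the corner between the two sets other than $I_r$.
Given a face $f$, choose $\gamma$ so that $\gamma\sd I_3$ joins $f$ and $h_3$.
Continuing the dual walk around $v$ shows that $\gamma\sd I_r$ joins $f$ and $h_r$ for every $r$.
For $u\ne v$, define
\begin{equation}
 \Theta(u)=\av{\mu_\gamma}C_{uv}-\sum_{r=1}^3B(f,h_r)\av{s_us_v\mu_{I_r}}.
 \label{e:theta}
\end{equation}

A \emph{witness} for $(v,u,f)$ consists of a simple cycle $Q$ through $v$ and a path from $v$ to $u$ that meets $Q$ only at $v$, such that $u$ and $f$ lie on opposite sides of $Q$.
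A witness uses three edges at $v$.

\begin{lemma}\label{l:three}
We have $\Theta(u)\ge0$, with equality if $u$ lies on $f$.
If $J>0$ and some witness uses one edge from each $I_r$, then $\Theta(u)>0$.
\end{lemma}

\begin{proof}
We have $\chi_{\gamma\sd I_r}(N)\chi_{I_r}(M\setminus N)=\chi_\gamma(N)\chi_{I_r}(M)$.
Thus (\ref{e:cur}) gives
\[
 \Theta(u)=\sum_{M:\,\partial M=\{u,v\}}W(M)
 \Big(1-\sum_{r=1}^3\chi_{I_r}(M)\Big)
 \sum_{N\subseteq M\text{ even}}\chi_\gamma(N).
\]
The degree of $v$ in $M$ is odd.
So the bracket is $4$ if $M$ has an odd number of edges in every $I_r$, and it is $0$ otherwise.
The inner sum is $z(M)$ if the character $\chi_\gamma$ is trivial, and it is $0$ otherwise.
This proves $\Theta(u)\ge0$.

Suppose that $u$ lies on $f$ and that $M$ is odd in every $I_r$.
We show that the character is nontrivial.
Modify the drawing near $v$ by attaching the edges of $I_r$ to a new vertex $v_r$, and join $v_r$ to $v$ by a new edge, called a spoke.
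The faces are unchanged, and the odd vertices of $M$ are now $u,v_1,v_2,v_3$.

Consider a simple path $\pi\subseteq M$ from $v_1$ to $v_2$.
It is an even subgraph in the original graph.
It has zero or two edges in $I_3$, so $\chi_\gamma(\pi)=\chi_{\gamma\sd I_3}(\pi)$.
With two spokes it forms a simple cycle, which has $h_3$ on one side and the third spoke on the other.
Hence $\chi_\gamma(\pi)=-1$ if $f$ is on the side of the third spoke.
The same holds after permuting the indices.
There are two cases.
\begin{itemize}
\item The $v_r$ are not all connected in $M$.
By parity, after relabeling, $v_1\sim v_2$, while $v_3$ and $u$ lie in another component.
Then $u$ is strictly on the side of the third spoke, and so is the face $f$ that contains it.
\item The $v_r$ are all connected.
A minimal tree of $M$ containing them, together with the spokes, divides the plane into three regions, one for each $h_r$.
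The boundary of a region that does not contain $f$ gives a path with $\chi_\gamma=-1$.
\end{itemize}
Thus every term vanishes, and $\Theta(u)=0$.

Finally, let $M$ be a witness as in the statement, with its path starting in $I_r$.
Its only even subgraphs are $\emptyset$ and $Q$.
Both $f$ and $h_r$ are on the side of $Q$ opposite to $u$, so $\chi_\gamma(Q)=\chi_{\gamma\sd I_r}(Q)=1$.
The term of $M$ is therefore positive.
\end{proof}

We need three standard facts about a simple 3-connected plane graph.
\begin{itemize}
\item[(G1)] Each face is bounded by an induced cycle, and deleting its vertices leaves a connected graph \cite{Tutte}.
\item[(G2)] Two faces with a common edge have no common vertex other than the ends of that edge.
\item[(G3)] Let $|X|\ge3$ and $v\notin X$, and consider paths from $v$ that meet $X$ only in their last vertex.
If one such path ends at $u$, then there are three such paths, disjoint except at $v$, one of which ends at $u$.
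This is the augmenting form of Menger's theorem \cite{Perfect}.
\end{itemize}

\begin{theorem}\label{t:ineq}
Let $G$ be a simple 3-connected plane graph, or such a graph with one edge replaced by two parallel edges that bound a face.
Let $J>0$.
For every vertex $v$ and every face $f$, there is a number $\lambda^f$ such that
\begin{equation}
 \sum_{k=1}^dw^f_k\,C_{ku}\ \ge\ \lambda^f\,C_{vu}\qquad\text{for all }u\ne v,
 \label{e:ineq}
\end{equation}
with equality if and only if $u$ lies on $f$.
\end{theorem}

\begin{proof}
Put $\beta_k=B(f,g_k)$, $R(I)=\av{s_us_v\mu_I}$ and $[q]=\{e_1,\dots,e_q\}$.
By (\ref{e:flip}), $R$ changes sign when $I$ is replaced by its complement among the edges at $v$.
For $2\le q\le d-1$, let $\Theta_q$ be (\ref{e:theta}) for the sets $[q-1]$, $\{e_q\}$ and $[d]\setminus[q]$.
The corresponding corners are $g_q$, $g_0$ and $g_{q-1}$, so
\[
 \frac{\Theta_q(u)}{\beta_0\beta_{q-1}\beta_q}
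 =\kappa_qC_{vu}-\frac{R([q-1])}{\beta_0\beta_{q-1}}
  -\frac{R(\{e_q\})}{\beta_{q-1}\beta_q}+\frac{R([q])}{\beta_0\beta_q},
\]
where $\kappa_q$ does not depend on $u$.
The sum over $q$ telescopes.
Using $R([d-1])=-R(\{e_d\})$ and $R(\{e_k\})=C_{vu}\cosh2J_{e_k}-C_{ku}\sinh2J_{e_k}$, we get
\[
 \sum_{q=2}^{d-1}\frac{\Theta_q(u)}{\beta_0\beta_{q-1}\beta_q}
 =\sum_{k=1}^dw^f_kC_{ku}-\lambda^fC_{vu},
 \qquad
 \lambda^f=\sum_{k=1}^d\frac{\cosh2J_{e_k}}{\beta_{k-1}\beta_k}-\sum_{q=2}^{d-1}\kappa_q .
\]
Lemma~\ref{l:three} now gives the inequality, and the equality on $f$.

Let $u$ be off $f$.
It suffices to find a witness, because then $\Theta_q(u)>0$, where $e_q$ is the middle one of its three edges at $v$.
Deleting the vertices of $f$ leaves a connected graph, and each vertex of $f$ has a neighbor off $f$.
This follows from (G1), or from 3-connectivity if $f$ has two sides.
If $v$ lies on $f$, we can therefore take $Q$ to be the boundary of $f$.

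If $v$ is off $f$, apply (G3) to the set consisting of $u$ and the vertices of $f$.
The two paths that end on $f$, together with the boundary of $f$, divide the plane into $f$ and two other regions.
The path to $u$ runs inside one of these two regions, and we take $Q$ to be the boundary of that region.
\end{proof}

Geometrically, assign to each $u\ne v$ the point $(C_{1u},\dots,C_{du})/C_{vu}\in\mathbb R^d$.
By Theorem~\ref{t:ineq}, each face of $G$ defines a supporting hyperplane of this point set, which touches exactly the points of that face.

\section{Exact Solution to the Inverse Ising Problem}\label{s:inv}

\subsection{Reduction to 3-connected graphs}\label{s:red}

For $K\subset V$ and $p,q\notin K$, let $C_{pq|K}=C_{pq}-C_{pK}C_{KK}^{-1}C_{Kq}$ be the partial covariance.

\begin{lemma}\label{l:sep}
Let $J>0$ and $|K|\le2$.
Then $C_{pq|K}>0$ if $p$ and $q$ are in the same component of $G-K$, and $C_{pq|K}=0$ otherwise.
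\end{lemma}

\begin{proof}
The conditional mean of $s_p$ given the spins in $K$ is an odd function of at most two spins, so it is linear.
Hence $C_{pq|K}$ is the average of the conditional covariance of $s_p$ and $s_q$.
That covariance is half the mean of $(s_p-s_p')(s_q-s_q')$, for two independent samples $\mathbf s,\mathbf s'$ of the conditional law.
Given the set $D\subseteq V\setminus K$ where they differ, the spins $(s_i)_{i\in D}$ follow the zero-field model on $G[D]$ with interactions $2J$.
Its correlations are positive within components and zero between them.
Every $D$ has positive probability, and the claim follows.
\end{proof}

Thus all separating sets of size at most two can be read from $C$.
Suppose that $n\ge4$ and that such a set exists, and choose one, $K$, of minimum size.
Let $A$ be the union of $K$ and one component of $G-K$, and let $A'$ be the union of $K$ and the other components.

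Summing over the spins outside $A$ produces a positive even function of the spins in $K$.
It is constant if $|K|\le1$.
If $K=\{a,b\}$, it is proportional to $e^{J's_as_b}$.
By minimality of $K$, the part summed out contains a path from $a$ to $b$.
Hence $J'>0$, and $G[A]$ with the edge $\av{ab}$ is planar.
So the marginals on $A$ and $A'$ are planar ferromagnets, whose correlation matrices are submatrices of $C$.

Let $J^A$, $J^{A'}$ and $J^K$ be the interactions of the marginals, extended by zero.
The identity $\Pr=\Pr_A\Pr_{A'}/\Pr_K$ gives
\begin{equation}
 J=J^A+J^{A'}-J^K.
 \label{e:glue}
\end{equation}
We split $A$ and $A'$ in the same way.
Each split lowers the sum of $\max(|A|-3,0)$ over the current pieces $A$, so there are fewer than $n$ splits.
The final pieces are 3-connected or have at most three vertices.
For $|A|\le3$ we have $\Pr_A(\mathbf s)=2^{-|A|}(1+\sum_{i<j}C_{ij}s_is_j)$, and $e^{4J^A_{ij}}$ is the conditional odds ratio of $s_i$ and $s_j$.

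In the next two subsections, we therefore assume that $G$ is simple and 3-connected, and that $J>0$.

\subsection{The inverse formula}\label{s:formula}

Fix a vertex $v$ of degree $d\le5$, which exists by Euler's formula.
Let $e=\av{ij}$ be an edge, with $f$ to the left of $i\to j$ and $f'$ to the right.
For a face $h$, define
\[
 \zeta(h)=\av{s_e\mu_\gamma}/B(f,h),
\]
where $\gamma$ joins $f$ and $h$ and does not contain $e$.
By (\ref{e:flip}), the choice of $\gamma$ does not matter.

Follow a simple dual path from $f$ that avoids $e$.
Suppose that it crosses an edge $\av{pq}$ from $h$, on the left of $p\to q$, to $h'$.
Multiplying $\mu_\gamma$ by $\cosh2J_{pq}-s_ps_q\sinh2J_{pq}$ and using (\ref{e:perk}), we obtain
\begin{equation}
 \zeta(f)=C_{ij},\qquad
 \zeta(h')=\zeta(h)+\frac{\sinh2J_{pq}}{B(f,h)B(f,h')}\,(C_{ip}C_{jq}-C_{iq}C_{jp}).
 \label{e:zeta}
\end{equation}
This recursion can be evaluated without knowing $J_e$.
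Adding $e$ to $\gamma$ gives
\begin{equation}
 B(f',h)=B(f,h)\big(\cosh2J_e-\zeta(h)\sinh2J_e\big).
 \label{e:B}
\end{equation}

For each vertex $u$, define the polynomial
\begin{equation}
 P_u(T)=\sum_{k=1}^dw^f_k\,(C_{ku}C_{vi}-C_{ki}C_{vu})
 \prod_{a\ne k-1,\,k}\big(1-T\zeta(g_a)\big),
 \label{e:P}
\end{equation}
where $a$ runs over the residues modulo $d$.
Its degree is at most $d-2\le3$.

\begin{theorem}\label{t:formula}
If $v$ does not lie on $f'$, then
\begin{equation}
 \tanh2J_{ij}=\min\big\{T>0:\ P_u(T)=0\text{ for some }u\in V\setminus\{v,i,j\}\big\}.
 \label{e:formula}
\end{equation}
The vertices $u$ that attain the minimum are exactly the vertices of $f'$ other than $i$ and $j$.
\end{theorem}

\begin{proof}
For $0<\tau<J_e$, replace $e$ by two parallel edges with interactions $\tau$ and $J_e-\tau$, the first one next to $f$.
The distribution of the spins does not change.
Let $f_\tau$ be the face between the two edges, and put $f_{J_e}=f'$.
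With $T=\tanh2\tau$, the argument for (\ref{e:B}) gives
\[
 0<B(f_\tau,g_a)=B(f,g_a)\big(1-T\zeta(g_a)\big)\cosh2\tau
 \qquad(0<\tau\le J_e).
\]
The vertex $i\ne v$ lies on $f_\tau$, so $\lambda^{f_\tau}=\sum_kw_k^{f_\tau}C_{ki}/C_{vi}$ by Theorem~\ref{t:ineq}.
Substituting (\ref{e:w}), we find
\[
 \sum_kw_k^{f_\tau}C_{ku}-\lambda^{f_\tau}C_{vu}
 =\frac{P_u(T)}{C_{vi}\cosh^2 2\tau\ \prod_a(1-T\zeta(g_a))},
\]
and the denominator is positive.

Let $u\notin\{v,i,j\}$.
For $\tau<J_e$, the only vertices of $f_\tau$ are $i$ and $j$, so Theorem~\ref{t:ineq} gives $P_u(T)>0$.
For $\tau=J_e$, it gives $P_u(T)=0$ exactly when $u$ lies on $f'$.
At least one such $u$ exists, since $f'$ has at least three vertices and avoids $v$.
\end{proof}

By a \emph{seed} we mean a vertex $v$ of degree at most five, its neighbors in cyclic order, and the numbers $e^{2J}$ on its edges.
After reflecting the drawing if necessary, the order is counterclockwise.

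\begin{proposition}\label{p:wrap}
From $C$ and a seed, the graph $G$ and all its interactions can be computed with $O(n^2)$ operations.
\end{proposition}

\begin{proof}
We maintain a set $\mathcal F$ of faces, a tree on $\mathcal F$ in the dual graph, and the values $B(h,h')$ for $h,h'\in\mathcal F$.
For each edge crossed by the tree, we know its ends, its orientation and its interaction.
For $f\in\mathcal F$ and any other edge $e$ of $f$, formula (\ref{e:zeta}) then gives $\zeta$ on all of $\mathcal F$.
Once $J_e$ is known, (\ref{e:B}) lets us add the face behind $e$ to $\mathcal F$.
We start from $\{g_0\}$ and cross $e_1,\dots,e_{d-1}$, so that $\mathcal F$ contains all faces at $v$.

From then on, the boundary of every $f\in\mathcal F$ can be found as follows.
Its weights are given by (\ref{e:w}).
We know one directed edge of $f$, and an end of that edge other than $v$ gives $\lambda^f$.
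The vertices of $f$ are the equality cases of (\ref{e:ineq}), together with $v$ if $f$ is one of the $g_a$.
Their order is given by the last part of Lemma~\ref{l:perk}.

Now take an edge $e$ of a face $f\in\mathcal F$ whose interaction is unknown, treating the edges of $g_1,\dots,g_d$ first, with $f=g_a$.
The face $f'$ behind $e$ avoids $v$.
For the first edges this follows from (G2), and later edges belong to no $g_a$.
Hence (\ref{e:formula}) gives $J_e$.
We add $f'$ to $\mathcal F$ unless $e$ already lies on two known boundaries.

The dual graph is connected, so all faces and edges are reached.
There are $O(n)$ of them, and each costs $O(n)$ operations apart from sorting.
Sorting all the boundaries costs $O(n\log n)$.
\end{proof}

\subsection{The interactions at one vertex}\label{s:seed}

It remains to obtain a seed from $C$.
Suppose that $v$ and the cyclic order of its neighbors are known, and first let $d=5$.
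Put
\[
 m_k=C_{vk},\qquad \Gamma_{pq}=C_{pq}-m_pm_q .
\]
Then $\Gamma_{pq}=C_{pq|\{v\}}$ and $\Gamma_{pq}-\Gamma_{kp}\Gamma_{kq}/\Gamma_{kk}=C_{pq|\{v,k\}}$.
By Lemma~\ref{l:sep} and 3-connectivity,
\begin{equation}
 \Gamma_{pq}>0\quad\text{for all }p,q,\qquad
 \Gamma_{kk}\Gamma_{pq}>\Gamma_{kp}\Gamma_{kq}\quad\text{for all }p,q\ne k.
 \label{e:pos}
\end{equation}
The case $p=q$ is included.

Our unknowns are $S_k=\sinh2J_{e_k}$ and $b_k=\av{\mu_{e_k}}=\cosh2J_{e_k}-m_kS_k$.
They give $e^{2J_{e_k}}=b_k+(1+m_k)S_k$, and they satisfy
\begin{equation}
 b_k^2+2m_kb_kS_k-\Gamma_{kk}S_k^2=1\qquad(k=1,\dots,5).
 \label{e:conic}
\end{equation}
For $p\ne q$, the expectation $\av{\mu_{e_p}\mu_{e_q}}$ equals
\[
 b_{pq}:=b_pb_q+\Gamma_{pq}S_pS_q .
\]
By (\ref{e:flip}), $\av{\mu_{e_{k-1}}\mu_{e_k}\mu_{e_{k+1}}}=b_{k+2,k+3}$.
Apply (\ref{e:perk}) to the directed edges $v\to k-1$ and $k+1\to v$ with $\gamma=\{e_k\}$, and multiply by $S_{k-1}S_{k+1}$.
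We obtain
\begin{align}
 b_1b_{34}-b_{51}b_{12}&=\Gamma_{25}S_2S_5,\tag{E1}\\
 b_2b_{45}-b_{12}b_{23}&=\Gamma_{13}S_1S_3,\tag{E2}\\
 b_3b_{51}-b_{23}b_{34}&=\Gamma_{24}S_2S_4,\tag{E3}\\
 b_4b_{12}-b_{34}b_{45}&=\Gamma_{35}S_3S_5,\tag{E4}\\
 b_5b_{23}-b_{45}b_{51}&=\Gamma_{14}S_1S_4.\tag{E5}
\end{align}
We call (\ref{e:conic}) and (E1)--(E5) the \emph{seed system}.
It has more than one solution, since $S=0$, $b=1$ always solves it.
What we need is that it never has a continuum of solutions.

\begin{theorem}\label{t:finite}
Let $m\in\mathbb R^5$, and let $\Gamma$ be a real symmetric $5\times5$ matrix with $\Gamma_{kk}=1-m_k^2$ that satisfies (\ref{e:pos}).
Then the seed system has finitely many complex solutions.
\end{theorem}

\begin{proof}
Otherwise the solution set contains an irreducible algebraic curve.
By (\ref{e:conic}), $b_k$ determines $S_k$ up to two choices, so some $b_k$ is nonconstant on the curve.
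By cyclic symmetry, let it be $b_2$.
It has a zero at some point of the smooth projective model of the curve.

For a rational function $x$ on the curve, put $|x|=e^{-\operatorname{ord}x}$, where the order is taken at this point.
Then $|xy|=|x||y|$ and $|x+y|\le\max(|x|,|y|)$, and nonzero constants have absolute value one.
If $|x|\le1$, let $\bar x$ be the value of $x$ at the point.
We write $o(\nu)$ for any function of absolute value less than $\nu$.

Let $\nu_k=\max(1,|S_k|)$.
From (\ref{e:conic}) we have $|b_k|\le\nu_k$, hence $|b_{pq}|\le\nu_p\nu_q$, and also
\begin{align}
 |S_k|<\nu_k&\ \Longrightarrow\ \nu_k=1,\quad \bar b_k^2=1,\label{e:Z}\\
 |b_k|<\nu_k&\ \Longrightarrow\ \nu_k=1,\quad \bar S_k^2=-1/\Gamma_{kk}.\label{e:Pole}
\end{align}
Since $|b_2|<1$, we have $\bar S_2^2=-1/\Gamma_{22}$.
For $p,q\ne2$, it follows that
\[
 b_{2p}=\Gamma_{2p}S_2S_p+o(\nu_p),\qquad
 \Delta_{pq}:=\Gamma_{pq}+\bar S_2^2\,\Gamma_{2p}\Gamma_{2q}>0 .
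\]
We will also use the reflection symmetry $1\leftrightarrow3$, $4\leftrightarrow5$.

\emph{Step 1: $|S_1|<1$ or $|S_3|<1$.}
Suppose not.
Then (E2) gives $b_2b_{45}=\Delta_{13}S_1S_3+o(\nu_1\nu_3)$, so $|b_{45}|>\nu_1\nu_3$.
By reflection, assume $\nu_1\nu_4\ge\nu_3\nu_5$.
Equations (E4) and (E5) bound $|b_{34}b_{45}|$ and $|b_{51}b_{45}|$ by $\nu_1\nu_4$.
Hence $|b_{34}|,|b_{51}|<\nu_4/\nu_3$.
Now (E3) gives $|S_4|<\nu_4$, so $\nu_4=1$.
But then $|b_{45}|\le\nu_5\le\nu_1$, a contradiction.

\emph{Step 2: the equations to leading order.}
By reflection, we may now assume $|S_1|<1$.
Put $\eta=\bar b_1=\pm1$.
Then $|b_{12}|<1$ and $b_{51}=\eta b_5+o(\nu_5)$, and (E1) gives
\begin{equation}
 b_{34}=\eta\Gamma_{25}S_2S_5+o(\nu_5).
 \label{e:a}
\end{equation}
By (E3), it follows that $\nu_4\le\nu_3\nu_5$.
Write $\approx$ for equality up to $o(\nu_3\nu_5)$.
Equations (E3), (E4) and (E5) become
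\begin{align}
 \eta b_3b_5-\eta\Gamma_{23}\Gamma_{25}S_2^2S_3S_5&\approx\Gamma_{24}S_2S_4,\label{e:b}\\
 b_{34}b_{45}&\approx-\Gamma_{35}S_3S_5,\label{e:c}\\
 b_{51}b_{45}&\approx\Gamma_{23}S_2S_3b_5.\label{e:d}
\end{align}

\emph{Step 3: the case $|b_5|<\nu_5$.}
By (\ref{e:Pole}), $\nu_5=1$.
The function $\theta=\eta\Gamma_{25}S_2S_5$ satisfies $\bar\theta^2=\Gamma_{25}^2/(\Gamma_{22}\Gamma_{55})<1$.
We have $b_{34}=\theta+o(1)$ and $b_{45}\approx\Gamma_{45}S_4S_5$.
Thus (\ref{e:b}) and (\ref{e:c}) give
\[
 \Gamma_{24}S_4+\theta\Gamma_{23}S_3\approx0,\qquad
 \theta\Gamma_{45}S_4+\Gamma_{35}S_3\approx0 .
\]
The determinant of this linear system takes the value
\[
 \Gamma_{24}\Gamma_{35}
 -\frac{\Gamma_{25}\Gamma_{45}}{\Gamma_{55}}\cdot\frac{\Gamma_{23}\Gamma_{25}}{\Gamma_{22}},
\]
which is positive by (\ref{e:pos}).
Hence $S_3\approx0$ and $S_4\approx0$.
By (\ref{e:Z}), $\nu_3=1$, so $|S_3|,|S_4|<1$ and $\bar b_{34}^2=1$.
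This contradicts $\bar\theta^2<1$.

\emph{Step 4: the case $|b_5|=\nu_5$.}
Dividing (\ref{e:d}) by $b_{51}$ gives
\begin{equation}
 b_{45}=\eta\Gamma_{23}S_2S_3+o(\nu_3).
 \label{e:e}
\end{equation}
Inserting (\ref{e:a}) and (\ref{e:e}) into (\ref{e:c}) gives $\Delta_{35}S_3S_5\approx0$.
So we can write $\{3,5\}=\{p,q\}$ with $|S_p|<1$, and then $\nu_3\nu_5=\nu_q\ge\nu_4$.
Put $\eta'=\eta\bar b_p=\pm1$.
Equations (\ref{e:a}), (\ref{e:e}) and (\ref{e:b}) now say that
\begin{equation}
 |b_{4q}|<1,\qquad
 b_4\approx\eta'\Gamma_{2q}S_2S_q,\qquad
 b_q\approx\eta'\Gamma_{24}S_2S_4 .
 \label{e:last}
\end{equation}
The last two relations give $b_{4q}=\Delta_{4q}S_4S_q+o(\nu_q^2)$.
By the first, $|S_q|<\nu_q$ or $|S_4|<\nu_q$.
\begin{itemize}
\item If $|S_q|<\nu_q$, then $\nu_q=1$, $\bar b_q^2=1$ and $|b_4|<1$.
Squaring the third relation of (\ref{e:last}) and using (\ref{e:Pole}) gives $\Gamma_{24}^2=\Gamma_{22}\Gamma_{44}$.
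\item If $|S_4|<\nu_q$, then $|b_q|<\nu_q$, so $\nu_q=1$ and $\bar b_4^2=1$.
Squaring the second relation gives $\Gamma_{2q}^2=\Gamma_{22}\Gamma_{qq}$.
\end{itemize}
Both conclusions contradict (\ref{e:pos}).
\end{proof}

If $d$ is $3$ or $4$, attach $5-d$ pendant edges with zero interaction to $v$.
The true values then solve the seed system with $b_k=1$ and $S_k=0$ fixed for $k>d$.
The values $m_k$ and $\Gamma_{kp}$ with $k>d$ do not enter this restricted system, so we may choose them freely.
Take $m_k=0$, $\Gamma_{kk}=1$ and $\Gamma_{kp}=\varepsilon\sqrt{\Gamma_{pp}}$ for $p\ne k$.
For small $\varepsilon>0$, the extended matrix satisfies (\ref{e:pos}).
So the restricted system also has finitely many solutions.

\subsection{The complete procedure}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We first note that a proposed planar ferromagnet can be checked.
Let $\mathcal E(t)$ be the sum of $\prod_{e\in N}t_e$ over the even subgraphs $N$ of its graph.
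For a planar graph, $\mathcal E(t)$ is given by a Pfaffian of order $O(n)$ \cite{Fisher}.
Put $t_e=\tanh J_e$, and let $\pi$ be a path from $p$ to $q$.
The high-temperature expansion gives
\[
 \av{s_ps_q}=\frac{\mathcal E(t')}{\mathcal E(t)}\prod_{e\in\pi}t_e,
\]
where $t'_e=1/t_e$ on $\pi$ and $t'_e=t_e$ elsewhere.
If there is no such path, the correlation is zero.
So the correlation matrix of the proposal takes polynomially many operations.
Since $C$ determines $J$, a proposal that reproduces $C$ is correct.

Now split the problem as in Section~\ref{s:red}.
For each 3-connected piece, do the following.
\begin{enumerate}
\item Go through the $O(n^6)$ choices of a vertex $v$ and an ordered list of three, four or five other vertices.
Discard a choice if (\ref{e:pos}) fails.
\item List the real solutions of its seed system.
They are finite in number by Theorem~\ref{t:finite}.
The system has at most ten unknowns and degree at most four, so a cylindrical algebraic decomposition \cite{BPR} lists them with a bounded number of operations.
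\item Use each solution as a seed in Proposition~\ref{p:wrap}.
Abandon the trial if a step is undefined or the operation bound is exceeded.
\item Accept an output if it is a planar ferromagnet that reproduces the correlations of the piece.
\end{enumerate}
Combine the pieces by (\ref{e:glue}), and check that the result is a planar ferromagnet with correlation matrix $C$.
Reject $C$ if this check fails or some piece has no solution.

If $C$ comes from a planar ferromagnet, then for each piece a true seed is among those tried, and the procedure returns the true model.
For any other $C$, the final check cannot succeed.
The total number of operations is polynomial in $n$.
\end{proof}

\section{Related Work}\label{s:rel}

\subsection{Inverse formulae and learning}

The Bethe \cite{RT,NB}, Sessak--Monasson \cite{SM} and TRW \cite{Sano} formulae apply to any graph and any fields, but they are approximate in the presence of loops.
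Exact analytic solutions are known for trees \cite{CL} and for periodic chains \cite{Mas}.
Theorem~\ref{t:main} is a planar counterpart of the exact recovery of a tree model by the Chow--Liu method.

The closest earlier work on our problem is by Johnson, Oyen, Chertkov and Netrapalli \cite{JOCN}, who also seek a planar model from all pair correlations.
Their method accepts arbitrary data and both signs of interaction.
It chooses edges greedily, and they give an example in which it misses the true model.

Galashin and Pylyavskyy \cite{GP} solve a different inverse problem for planar ferromagnets.
They observe only the boundary spins, and they recover the interactions explicitly when the graph is given and reduced.
Here all spins are observed, but the graph is unknown and arbitrary among planar graphs.

For general graphical models, computing the parameters from sufficient statistics is intractable \cite{Mon,BGS}.
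Efficient learning algorithms such as \cite{Bresler,Jay} use whole samples or moments of higher order, and their guarantees depend on bounds on the interactions.
For attractive zero-field models, the likelihood can also be estimated by the randomized algorithm of Jerrum and Sinclair \cite{JS} and optimized iteratively.
This gives approximate interactions, at a cost that grows with the required accuracy.

\subsection{Planar identities and inequalities}

Disorder variables are due to Kadanoff and Ceva \cite{KC}.
Lemma~\ref{l:perk} restates Perk's identity \cite{Perk}, and its monotonicity statement is a case of the total positivity proved by Lis \cite{Lis}.
Combining random currents with planar topology follows \cite{Lis} and Aizenman, Duminil-Copin, Tassion and Warzel \cite{ADTW}.

The equality on $f$ in Theorem~\ref{t:ineq} can also be derived from Perk's identity, by summing (\ref{e:zeta}) around $v$.
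It is the strict inequality at all other vertices that identifies the graph.
The inequality has the same form as the Simon--Lieb inequality \cite{Simon,Lieb}, which bounds $C_{vu}$ by $\sum_k\tanh(J_{vk})C_{ku}$.
Its coefficients, however, depend on a face and make it tight there.
Finding the faces by turning a supporting hyperplane about an edge adapts the gift-wrapping method for convex hulls \cite{CK}.

\section{Example}\label{s:ex}

Consider a triangle on the vertices $1,2,3$, and two more vertices $v$ and $4$, each joined to all three.
Let $e^{2J}=3$ on all nine edges.
For distinct $k,l\in\{1,2,3\}$, direct summation gives
\[
 C_{kl}=\frac{12}{13},\qquad C_{vk}=C_{4k}=\frac{23}{26},\qquad C_{v4}=\frac{43}{52}.
\]
The seed at $v$ has $S_k=4/3$ and $b_k=19/39$.
For the face $f=g_1$ and its edge $\av{12}$, formulae (\ref{e:w}) and (\ref{e:zeta}) give
\[
 w^f=\Big(\frac{52}{19},\frac{52}{19},\frac{2028}{361}\Big),\qquad
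 \big(\zeta(g_1),\zeta(g_2),\zeta(g_3)\big)=\Big(\frac{12}{13},\frac{14}{19},\frac{14}{19}\Big).
\]
The two candidates for the next vertex have the polynomials
\[
 P_3(T)=\frac{92}{4693}(10-11T),\qquad P_4(T)=\frac{46}{4693}(4-5T).
\]
The smaller root is $4/5$, which is the true value of $\tanh2J_{12}$.
It belongs to vertex $4$, so the next face is $\{1,2,4\}$.
This is correct, although vertex $3$ is more strongly correlated with both $1$ and $2$.

\section{Conclusion}\label{s:con}

For every attractive zero-field model on a planar graph, the pair correlations yield the graph and the interactions through an exact computation of polynomial length.
In each 3-connected piece, one system of fixed size gives the interactions at one vertex.
Every other interaction is then given by (\ref{e:formula}).

Three questions remain.
First, we assumed exact correlations and counted operations on real numbers.
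The gap in (\ref{e:ineq}) can be very small for a face far from $v$, and we have proved no bound on the effect of sampling noise.
A practical estimator would probably move the seed along with the current face, and avoid the exhaustive search for the first seed.

Second, the proof of the inequality uses $J\ge0$.
We do not know whether the graph of a frustrated planar model can be recovered from $C$ with polynomially many operations.

Third, the Chow--Liu method also finds the best tree for data that do not come from a tree.
Theorem~\ref{t:main} recognizes when a planar ferromagnet fits exactly, but it does not find the best planar fit otherwise.

\end{document}
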